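# A Log-Star Threshold for Model-Free Adaptive Learning in Team Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coordinated Q-learning (CQL) regards a joint action as optimal when its estimate is within a tolerance $\varepsilon(N_t)$ of the best one, where $N_t$ is the smallest visit count. Its convergence theorem admits any tolerance that vanishes more slowly than $\sqrt{\log\log N/N}$. We show that this theorem is false for every discount factor $\gamma\in(0,1)$, and we find the correct scale. Let two players explore with probability about $t^{-1/2}$, use samples of size $K\ge5$ from a memory of at least $4K$ plays, and take step sizes of order $n^{-\omega}$, with $1/2<\omega\le1$. If $\gamma<\beta<1$, the tolerance $\beta^{\log^*N}$ almost surely identifies the optimal actions in every game with positive transition probabilities. If $\beta<\gamma$, there is a deterministic $3\times3$ game in which, with positive probability, the players alternate between two equilibria forever and the error of Q-learning stays above a constant multiple of $\beta^{\log^*t}$. In the same setting, every polynomial tolerance fails as well.

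&nbsp;

A team that learns a game while playing it must decide which of its estimated action values are tied. Wang and Sandholm [11] do this with a vanishing tolerance. They estimate a model, accept the joint actions that are nearly optimal in it, and select among these by a biased version of Young's adaptive play [13]. Melo and Ribeiro [5] replace the model by Q-learning. They call the resulting algorithm CQL, and claim that it coordinates with probability 1 whenever exploration is greedy in the limit with infinite exploration (GLIE) [8] and the tolerance dominates $\sqrt{\log\log N_t/N_t}$.

That rate is taken from Szepesvári [9]. His theorem assumes a fixed sampling distribution, and for large $\gamma$ it gives only a smaller power of $t$. Even-Dar and Mansour [1] show that the exponent deteriorates with $1-\gamma$ for step sizes $1/n$, and that step sizes $n^{-\omega}$ avoid this. Later work gives sharp sample complexities [4], bounds for time-varying policies [6], and bounds in terms of hitting times [7]. Once the problem is fixed, the slow rates in this literature are powers of the number of samples. One might therefore expect a smaller exponent, or better step sizes, to repair the theorem of [5].

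In this paper we show that neither does. The tolerance itself can slow Q-learning down, until the error is of the same order as the tolerance. Informally, the mechanism is as follows. An equilibrium that the team has played for a long time has a tiny step size, so its estimate freezes when the team leaves it. The estimate of the new equilibrium bootstraps from the frozen one, and its error stops at $\gamma$ times the frozen error. If the tolerance shrinks by more than a factor $\gamma$ before the frozen estimate thaws, the new equilibrium is rejected and the roles are exchanged.

We prove two theorems that make this precise. For step sizes of order $1/n$, and under regularity conditions stated below, they say that the outcome depends on whether

$$\varepsilon(t)/\varepsilon(N_t)$$

stays above or below $\gamma$. For exploration probability $t^{-1/2}$, the critical tolerance is $\gamma^{\log^*N}$. Below it, with positive probability, the time needed to reach accuracy $\delta$ is at least a tower of exponentials of height proportional to $\log(1/\delta)$. We know of no earlier lower bound of this kind for tabular Q-learning. For slower polynomial decay of exploration, the critical tolerance is an explicit power of $1/\log N$.

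Several ingredients are borrowed. The upper bound adapts the epoch argument of [1, 10], and the positive-probability paths in Lemma 2.4 follow the method of [13]. It is also well known that estimates of rarely played actions lag behind and distort multi-agent dynamics [3]. What is new is the feedback between this lag and the tolerance, and the threshold it produces.

Section 1 fixes the model. Section 2 proves the two theorems. Section 3 applies them to specific schedules, and Section 4 discusses their scope.

## 1 Team Markov games and coordinated Q-learning

### 1.1 Team Markov games

A team Markov game has a finite state set $\mathcal X$, a finite set $\mathcal A=\times_k\mathcal A^k$ of joint actions, transition probabilities $\mathsf P_a(i,j)$, a common reward $r(i,a,j)$ and a discount factor $\gamma\in(0,1)$. We write $Q^*$ and $V^*$ for its optimal value functions and $\|\cdot\|$ for the maximum norm.

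The state and joint action in round $t=0,1,\dots$ are $X_t$ and $A_t$. Let $n_t(i,a)$ be the number of visits to $(i,a)$ before round $t$, and let $N_t=\min_{i,a}n_t(i,a)$.

The players share an estimate $Q_t$, with $Q_0=0$. If round $t$ is the $n$-th visit to $z=(X_t,A_t)$, only the entry $z$ changes:

$$Q_{t+1}(z)=(1-\alpha(n))Q_t(z)+\alpha(n)\Big[r(X_t,A_t,X_{t+1})+\gamma\max_bQ_t(X_{t+1},b)\Big].$$

Throughout, we assume that for some $c_1,c_2>0$ and $\omega\in(1/2,1]$,

$$0<\alpha(n)\le1,\qquad c_1n^{-\omega}\le\alpha(n)\le c_2n^{-\omega}.\tag{1.1}$$

This covers the choice $1/(n+1)$ of [5], the polynomial step sizes of [1], and the rescaled step sizes $(H+1)/(H+n)$ of [2]. In all cases $\alpha(n)\ge c_1/n$.

### 1.2 Tolerances and virtual games

A *tolerance* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,\infty)$ that tends to zero. We put $\varepsilon_t=\varepsilon(N_t)$ and

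$$D_t(i)=\{a: Q_t(i,a)\ge\max_bQ_t(i,b)-\varepsilon_t\}.$$

The *virtual game* at state $i$ pays 1 on $D_t(i)$ and 0 elsewhere. Joint actions outside $D_t(i)$ are *rejected*. We say that the players *identify* the virtual game if $D_t(i)=\arg\max_aQ^*(i,a)$ for all $i$ and all large $t$.

A tolerance is *regularly varying* if there is $b\ge0$ such that $\varepsilon(cN)/\varepsilon(N)\to c^{-b}$ for every $c>0$. In that case $\varepsilon(N)=N^{-b+o(1)}$. It is *slowly varying* if $b=0$.

### 1.3 Biased adaptive play

We use the rule in [5, Figure 3]. Let $H_t$ list the last $m$ joint actions played at the current state. Play is uniform until $m$ are available. Afterwards each player independently *explores* with probability $p_t\in(0,1)$, choosing a uniformly random action.

A player who does not explore draws $K$ entries of $H_t$ uniformly without replacement. Suppose that the other players' actions are constant in the sample, and that the sample contains an element of $D_t$. Then the player repeats its component of the most recent such element. Otherwise it chooses uniformly among its best responses to the sample in the virtual game.

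In a one-state game, we say that the players *settle* if there is an optimal joint action $C$ such that, from some round on, every player who does not explore plays its component of $C$.

We use Lévy's form of the Borel–Cantelli lemma [12, §12.15]. If $F_t\in\mathcal F_{t+1}$, then almost surely on the event $\sum_t\mathbb P[F_t\mid\mathcal F_t]=\infty$, the number of events $F_s$, $s\le t$, that occur is asymptotic to $\sum_{s\le t}\mathbb P[F_s\mid\mathcal F_s]$.

## 2 The tolerance threshold

### 2.1 Learning the game

The results of this subsection hold in every team Markov game and for every rule that selects joint actions on the basis of the past. The iterates $Q_t$ are bounded, so

$$u_t=\sup_{s\ge t}\|Q_s-Q^*\|$$

is finite.

**Lemma 2.1.** *There are a constant $\mu>0$ and an almost surely finite random variable $K_0$ such that, for all integers $s\ge1$, $L\ge2$ and $t$ with $N_t\ge Ls$,*

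$$u_t\le\big(\gamma+(2/L)^{c_1}\big)u_s+K_0(N_s+1)^{-\mu}.\tag{2.1}$$

**Proof** Fix a pair $z$, and generate the successor states at its successive visits from an i.i.d. sequence. Let $w_n$ be the value of $r+\gamma V^*(X_{t+1})-Q^*(z)$ at the $n$-th visit. These variables are bounded, independent and centered. Put

$$W_n=\sum_{k\le n}\theta_{k,n}w_k,\qquad\theta_{k,n}=\alpha(k)\prod_{k<l\le n}(1-\alpha(l)).$$

The weights sum to at most 1. For $k\ge\sqrt n$ they are at most $c_2n^{-1/4}$, and for $k<\sqrt n$ they are $O(n^{-c_1/2})$. Hence $\sum_k\theta_{k,n}^2=O(n^{-4\mu})$, where $4\mu=\min\{1/4,c_1/2\}$. By Hoeffding's inequality and the Borel–Cantelli lemma, there is an almost surely finite $K_0$ with $|W_n|\le\frac12K_0(n+1)^{-\mu}$ for all $n$ and all pairs $z$.

Let $U_t=Q_t(z)-Q^*(z)-W_{n_t(z)}$. A visit to $z$ in round $t$ replaces $U_t$ by $(1-\alpha)U_t+\alpha d_t$, where $|d_t|\le\gamma\|Q_t-Q^*\|$.

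Now let $N_t\ge Ls$ and $t'\ge t$. Since $n_s(z)\le s$, the updates numbered $s+1,\dots,Ls$ all take place in $[s,t')$. The product of the factors $1-\alpha$ over this interval is therefore at most

$$\exp\Big(-c_1\sum_{s<n\le Ls}1/n\Big)\le(2/L)^{c_1}.$$

Thus $|U_{t'}|\le(2/L)^{c_1}|U_s|+\gamma u_s$. Adding the bounds on $W_{n_s(z)}$ and $W_{n_{t'}(z)}$ gives (2.1). □

**Theorem 2.2.** *Let $\varepsilon$ be a slowly varying tolerance. Almost surely on the event*

$$\liminf_{t\to\infty}\frac{\varepsilon(t)}{\varepsilon(N_t)}>\gamma,\tag{2.2}$$

*we have $\|Q_t-Q^*\|=o(\varepsilon(N_t))$. If the players use this tolerance, then on the same event they identify the virtual game.*

**Proof** Condition (2.2) forces $N_t\to\infty$. Choose $\lambda$ strictly between $\gamma$ and the lower limit in (2.2). Choose $L$ so large that $\rho=(\gamma+(2/L)^{c_1})/\lambda<1$.

For large $t$, put $s=\lfloor N_t/L\rfloor$. Then $s<t$, and $s\to\infty$ with $t$. Slow variation gives $\varepsilon(N_t)\sim\varepsilon(s)$, so eventually $\varepsilon(N_t)\ge\lambda\varepsilon(N_s)$. By (2.1), the ratio $R_t=u_t/\varepsilon(N_t)$ satisfies

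$$R_t\le\rho R_s+\frac{K_0(N_s+1)^{-\mu}}{\lambda\varepsilon(N_s)}.$$

The last term tends to zero. Induction on $t$ shows that $R_t$ is bounded. Taking upper limits then gives $R_t\to0$.

As in [5, Lemma 2.1], once $2\|Q_t-Q^*\|\le\varepsilon_t$ no optimal action is rejected. Since $\varepsilon_t\to0$, every suboptimal action is eventually rejected. □

### 2.2 A game with two conventions

Let $\Gamma$ be the one-state, two-player game of Figure 1. We write $\mathbf1=(1,1)$, $\mathbf2=(2,2)$ and $\mathbf3=(3,3)$. The optimal joint actions are $\mathbf1$ and $\mathbf2$, and $V^*=-1$. If $C$ is one of the two, $\bar C$ denotes the other, and $C^m$ denotes the history consisting of $m$ copies of $C$.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | $-(1-\gamma)$ | $-2$ | $-2$ |
| **2** | $-2$ | $-(1-\gamma)$ | $-2$ |
| **3** | $-2$ | $-2$ | $-2$ |

Figure 1: The common reward in $\Gamma$.

Put $x_t(a)=Q_t(a)+1$ and $v_t=\max_ax_t(a)$. Thus $v_t$ is the error in the estimate of $V^*$. A play of an optimal action $C$ acts by

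$$x(C)\leftarrow(1-\alpha)x(C)+\alpha\gamma v.\tag{2.3}$$

For a suboptimal action, the target $\gamma v$ is replaced by $\gamma v-1-\gamma$.

**Lemma 2.3.** *The following hold along every sequence of joint actions in $\Gamma$, for each optimal $C$.*

*(a) The sequences $v_t$ and $x_t(C)$ are positive and nonincreasing, and $\gamma v_t\le x_t(C)\le v_t$. A play of $C$ with step size $\alpha$ lowers $x(C)$ by at most $(1-\gamma)\alpha x(C)$.*

*(b) There is $\nu_0\ge1$ such that $x_t(a)\le-1/2$ for every suboptimal $a$ that has been played at least $\nu_0$ times.*

*(c) Suppose that $N_s\ge\nu_0$, and put $y=x_s(\bar C)$. If the step sizes used at $C$ during $[s,t)$ sum to $G$, then*

$$x_t(C)\le\gamma y+\gamma^{-1}y\exp(-(1-\gamma)G).$$

*In particular, for each $\eta>0$ there is an integer $L\ge4$, independent of $s$ and of the sequence, with the following property. If $C$ is played at least $Ls/2$ times during $[s,Ls)$, then $x_t(C)\le\gamma y+\eta(1-\gamma)y$ for all $t\ge Ls$.*

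**Proof** Initially all entries of $x$ equal 1. Part (a) follows by induction: every target is at most $v$, and (2.3) moves $x(C)$ toward $\gamma v$ without passing it.

Since $v\le1$, the target of a suboptimal action is at most $-1$. As $\sum\alpha(n)=\infty$, this gives (b).

In (c), from round $s$ on we have $v\le\max\{x(C),y\}$. With $f=(x(C)-\gamma y)^+$, it follows that $\gamma v\le\gamma y+\gamma f$. Hence each play of $C$ multiplies $f$ by at most $1-(1-\gamma)\alpha$. At round $s$ we have $f\le y/\gamma$, by (a). This proves the inequality. Finally, $n_s(C)\le s$, so $Ls/2$ further plays give $G\ge c_1\log(1+L/4)$. □

We now turn to the players. Let $h=\lceil K/2\rceil$. In the rest of this section we assume that

$$m\ge4K,\qquad\sum_tp_t^2=\infty,\qquad\sum_tp_t^h<\infty.\tag{2.4}$$

The first condition is the memory requirement of [5] for two players. The second makes exploration GLIE. The third prevents exploration from overturning a convention infinitely often, which would be a trivial cause of failure.

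Generate the exploration decisions in advance. Let $Y_t$ count the rounds before $t$ in which somebody explores. Let $S_t(a)$ count those in which both players explore and produce $a$, and put

$$E(t)=\frac19\sum_{s<t}p_s^2.$$

Call a window of $m$ consecutive rounds *crowded* if somebody explores in at least $h$ of them. The probability of this is at most a constant times the sum of $p_s^h$ over the window. By the Borel–Cantelli lemma and the strong law of large numbers, almost surely

$$\text{finitely many windows are crowded},\qquad S_t(a)\sim E(t),\qquad Y_t=o(t).\tag{2.5}$$

Call round $t$ *late* if $t>m$, $N_t\ge\nu_0$, $\varepsilon_t<1/2$, and $p_s\le1/2$ for all $s\ge t$. All rounds after a late round are late. In a late round, $D_t$ is a nonempty subset of $\{\mathbf1,\mathbf2\}$.

**Lemma 2.4.** *Let $\ell=2K+m$. There is $q>0$, depending only on $K$ and $m$, such that the following hold at every late round $t$, conditionally on the past.*

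*(a) If $C\in D_t$ and fewer than $h$ entries of $H_t$ differ from $C$, every player who does not explore plays its component of $C$.*

*(b) If the optimal action $C$ is rejected, then with probability at least $q$ there is $s\in[t,t+\ell]$ with $H_s=\bar C^m$ or $\bar C\notin D_s$.*

*(c) With probability at least $q$, there is $s\in[t,t+\ell]$ with $H_s\in\{\mathbf1^m,\mathbf2^m\}$ or $D_s\ne\{\mathbf1,\mathbf2\}$.*

**Proof** If the bias rule applies, the partner's sampled actions all equal some $i$ with $(i,i)\in D_t$. The rule then prescribes $i$, which is the unique best response. So in late rounds the players simply choose best responses. Any prescribed pair of samples and best responses occurs, without exploration, with probability at least $q_0=\big(6\binom mK\big)^{-2}$. We take $q=q_0^\ell$.

(a) Every sample contains a strict majority of copies of $C$.

(b) Write $\bar C=(o,o)$. While $D=\{\bar C\}$, action $o$ is a best response to every sample. Suppose that some player has played $o$ fewer than $K$ times in the current history. Select this player and let it play $o$. Its partner can draw a sample in which the selected player never plays $o$. The partner is then indifferent, and we let it play 3. The outcome is suboptimal and the tolerance does not increase, so $D$ remains $\{\bar C\}$.

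Repeat this step while it applies. Since $m\ge2K$, neither player is selected more than $K$ times during the first $2K$ rounds. After at most $2K$ rounds, therefore, each player has played $o$ at least $K$ times in the history. From then on, as long as $\bar C\in D$, each can draw a sample in which its partner always plays $o$. Playing $\bar C$ preserves this property, and $m$ such rounds produce $\bar C^m$.

(c) We follow the path below for as long as $D=\{\mathbf1,\mathbf2\}$. Player 1 has a best response $i\in\{1,2\}$ to the latest $K$ entries. It reuses this sample and plays $i$ for $2K$ rounds, which is possible because $m\ge3K$. During the last $K$ of these rounds, player 2 samples the first $K$ and also plays $i$. The history now contains $K$ copies of $(i,i)$, and both players can repeat $i$ for $m$ more rounds. □

**Lemma 2.5.** *In $\Gamma$, almost surely, if the players identify the virtual game then they settle.*

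**Proof** By (2.5), all sufficiently large rounds are late. By Lemma 2.4(c) and Lévy's lemma, on the event of identification the history is $\mathbf1^m$ or $\mathbf2^m$ infinitely often. Take such a round after the last crowded window and the last rejection of an optimal action. From that round on, Lemma 2.4(a) applies inductively. □

### 2.3 Failing to coordinate

The next theorem is our main result. In its proof $N_t$ stays close to $E(t)$. For $\omega=1$, condition 4 is thus the reverse of (2.2).

**Theorem 2.6.** *Let $\gamma\in(0,1)$, and run CQL on $\Gamma$ with step sizes satisfying (1.1). Put $\bar\varepsilon(t)=\varepsilon(E(t))$. Suppose that:*

1. *$m$, $K$ and $\{p_t\}$ satisfy (2.4);*
2. *the tolerance $\varepsilon$ is regularly varying;*
3. *$\bar\varepsilon(2t)/\bar\varepsilon(t)\to1$;*
4. *$\limsup_{t\to\infty}\varepsilon(t^\omega)/\bar\varepsilon(t)<\gamma$.*

*Then for every $\xi\in(0,1)$ there is a finite initial sequence of joint actions, of positive probability, given which all of the following hold with probability at least $1-\xi$.*

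*(a) Each of $\mathbf1$ and $\mathbf2$ is rejected infinitely often.*

*(b) There are infinitely many rounds in which nobody explores and the joint action is suboptimal.*

*(c) The empirical frequency of each of $\mathbf1$ and $\mathbf2$ has lower limit 0 and upper limit 1.*

*(d) For all large $t$,*

$$\frac\gamma2\,\varepsilon_t\le(1-\gamma)\Big(\max_aQ_t(a)-V^*\Big)\le\frac2\gamma\,\varepsilon_t.$$

**Proof** We fix constants, construct the initial sequence, divide the subsequent play into stages, and show that each stage reproduces the conditions under which it began.

*Step 1: constants.* Fix $\lambda<\gamma$ larger than the upper limit in condition 4. Choose $0<\eta\le\gamma/20$ so small that

$$\lambda_-=(\gamma-\eta)(1-\eta),\qquad\lambda_+=\frac{\gamma+\eta}{1-5\eta}$$

satisfy

$$(1-5\eta)\lambda_-\ge\lambda,\qquad\lambda_+<(1-\eta)^2.\tag{2.6}$$

Let $L$ be given by Lemma 2.3(c), and let $\delta=\eta/(8c_2)$. By regular variation and monotonicity, there is $\zeta\in(0,1/2)$ such that, for large $E$,

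$$|N/E-1|\le2\zeta\quad\Longrightarrow\quad|\varepsilon(N)/\varepsilon(E)-1|\le\eta.\tag{2.7}$$

For large $t$ we also have

$$\bar\varepsilon(Lt)\ge(1-\eta)\bar\varepsilon(t),\qquad\varepsilon(\delta t^\omega)<\lambda\bar\varepsilon(t).\tag{2.8}$$

The first inequality follows from condition 3. If $\varepsilon$ is slowly varying, the second follows from condition 4. Otherwise $\varepsilon(\delta t^\omega)$ decays like a power of $t$, whereas $\bar\varepsilon(t)=t^{-o(1)}$ by condition 3.

Choose a multiple $J$ of $2\ell$ with $\sum_{j\ge0}(1-q^2)^{J(j+1)/(2\ell)}\le\xi/2$. Finally, take $t_0$ so large that (2.7) holds for $E\ge E(t_0)$, that (2.8) holds for $t\ge t_0$, and that

$$1+J(j+1)^2\le\zeta(1+\zeta)^jE(t_0)\quad\text{for all }j\ge0.\tag{2.9}$$

Steps 2 and 3 may increase $t_0$ further.

*Step 2: the initial sequence.* Call round $\tau$ *primed for $C$* if

$$H_\tau=C^m,\qquad n_\tau(\bar C)\ge\tau/4,\qquad\lambda_-\le\frac{(1-\gamma)x_\tau(\bar C)}{\bar\varepsilon(\tau)}\le\lambda_+.\tag{2.10}$$

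We construct $t_0$ joint actions after which round $t_0$ is primed for $\mathbf1$. Asymptotics in this step refer to $t_0\to\infty$.

First play each of the seven suboptimal actions exactly $\nu=\lceil E(t_0)\rceil$ times. Here $\nu\to\infty$ and $\nu=o(t_0)$.

Next play the pair $\mathbf1,\mathbf2$ repeatedly, until $x(\mathbf1)\le w:=\bar\varepsilon(t_0)/(1-\gamma)$. Let $k$ be the number of pairs used. The $n$-th pair multiplies $v$ by at most $1-(1-\gamma)c_1/n$. Since $w=t_0^{-o(1)}$, we get $k=t_0^{o(1)}$. Since $w\to0$, Lemma 2.3(a) shows that $k\to\infty$ and that $x(\mathbf1)\sim w$ at the end of this part.

Then play $\mathbf2$ for $\lceil t_0/4\rceil$ rounds. The sum of the step sizes used tends to infinity. Lemma 2.3(a) and (c) therefore give $x(\mathbf2)\sim\gamma w$.

Play $\mathbf1$ in all remaining rounds, of which there are at least $t_0/2$. As $\lambda_-<\gamma<\lambda_+$, round $t_0$ is primed for $\mathbf1$ when $t_0$ is large. It is also late, and $N_{t_0}=\nu$. The sequence has positive probability because every $p_t$ is positive. We condition on it from now on.

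*Step 3: stages and a good event.* Put $\tau_0=t_0$, $C_0=\mathbf1$ and $C_{j+1}=\bar C_j$. Define

$$\sigma_j=\inf\{t\ge\tau_j:C_j\notin D_t\},$$

$$\tau_{j+1}=\inf\{t\ge\sigma_j:H_t=\bar C_j^m\text{ or }\bar C_j\notin D_t\}.$$

Stage $j$ consists of the rounds in $[\tau_j,\tau_{j+1})$. A round $t$ of this stage is *disturbed* if there is $s\in[\tau_j,t]$ such that $C_j\notin D_s$ and $H_u\ne C_j^m$ for all $u\in(s,t]$. Thus a disturbance begins with a rejection and lasts until the convention is restored. Let $Z_j$ be the number of disturbed rounds in stage $j$, with $Z_j=0$ if the stage never starts.

Consider a disturbed round. By Lemma 2.4(c), with probability at least $q$, within $\ell$ rounds the stage ends, or $C_j$ is rejected, or the history becomes $C_j^m$. In the last case, the next disturbed round, if there is one, is a rejection of $C_j$. From a rejection of $C_j$, the stage ends within $\ell$ rounds with probability at least $q$, by Lemma 2.4(b).

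So, from any disturbed round onward, the stage contains at most $2\ell$ disturbed rounds with conditional probability at least $q^2$. It follows that $\mathbb P[Z_j>2\ell k]\le(1-q^2)^k$ for all $k$. By the choice of $J$, with probability at least $1-\xi/2$,

$$Z_j\le J(j+1)\quad\text{for all }j.\tag{2.11}$$

The exploration decisions from round $t_0$ on are independent of the initial sequence. By (2.5), if $t_0$ is large, then with probability at least $1-\xi/2$ no window starting at or after $t_0$ is crowded and, for all $t\ge t_0$ and all $a$,

$$\big|S_t(a)-S_{t_0}(a)-E(t)+E(t_0)\big|\le\zeta E(t),\qquad Y_t-Y_{t_0}\le t/10.\tag{2.12}$$

We work on the intersection of these two events.

*Step 4: induction over stages.* We claim that, for every $j$, the round $\tau_j$ is finite and primed for $C_j$, and that $E(\tau_j)\ge(1+\zeta)^jE(t_0)$. This holds for $j=0$. Assume it up to $j$, and write

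$$\tau=\tau_j,\quad\sigma=\sigma_j,\quad\tau'=\tau_{j+1},\quad C=C_j,\quad y=x_\tau(\bar C),\quad g=(1-\gamma)y.$$

*The tolerance follows $\bar\varepsilon$.* Consider an undisturbed round of one of the stages $0,\dots,j$. At some round of that stage no later than this one, the history consisted of copies of the convention, and the convention has not been rejected since. No window is crowded, so Lemma 2.4(a) applies inductively, and players who do not explore follow the convention. In particular, $\mathbf3$ and the other optimal action occur in such a round only if both players explore.

By (2.9) and (2.11), the stages $0,\dots,j$ contain at most $\zeta E(\tau)-1$ disturbed rounds in total. For $\tau\le t\le\tau'$, (2.12) now gives

$$(1-\zeta)E(t)\le N_t\le n_t(\mathbf3)\le(1+2\zeta)E(t).$$

By (2.7),

$$(1-\eta)\bar\varepsilon(t)\le\varepsilon_t\le(1+\eta)\bar\varepsilon(t)\qquad(\tau\le t\le\tau').\tag{2.13}$$

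*The estimate of $C$ relaxes before $C$ is rejected.* By Lemma 2.3(a), for all $t\ge\tau$,

$$x_t(\bar C)-x_t(C)\le(1-\gamma)x_t(\bar C)\le g.\tag{2.14}$$

So $C$ can be rejected only when $\varepsilon_t<g$. For $\tau\le t\le\min\{L\tau,\tau'\}$, however, (2.6), (2.8) and (2.13) give

$$\varepsilon_t\ge(1-\eta)^2\bar\varepsilon(\tau)>\lambda_+\bar\varepsilon(\tau)\ge g.$$

Since $\sigma\le\tau'$, it follows that $\sigma>L\tau$. During $[\tau,L\tau)$, the action $C$ is therefore played at least $L\tau-\tau-L\tau/10\ge L\tau/2$ times. Lemma 2.3(c) yields

$$x_t(C)\le\gamma y+\eta g\qquad(t\ge L\tau).\tag{2.15}$$

*The estimate of $\bar C$ stays frozen.* Let $T$ be the first round with $\bar\varepsilon(T)\le(1-4\eta)g$. Since $\bar\varepsilon(L\tau)>g$, we have $T>L\tau$. As $2T\le L(T-1)$, (2.6), (2.8) and (2.10) give

$$\bar\varepsilon(2T)\ge(1-\eta)\bar\varepsilon(T-1)\ge(1-5\eta)g\ge\lambda\bar\varepsilon(\tau)>\varepsilon(\delta\tau^\omega).\tag{2.16}$$

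Hence $E(2T)<\delta\tau^\omega$.

Between $\tau$ and $\min\{2T,\tau'\}$, the action $\bar C$ is played at most $(1+\zeta)E(2T)+Z_j\le2\delta\tau^\omega$ times. Because $n_\tau(\bar C)\ge\tau/4$, each of these plays has step size at most $4c_2\tau^{-\omega}$. By Lemma 2.3(a), together they lower $x(\bar C)$ by at most $8c_2\delta g=\eta g$. Thus

$$x_t(\bar C)\ge y-\eta g\qquad(\tau\le t\le\min\{2T,\tau'\}).\tag{2.17}$$

Combining this with (2.15),

$$x_t(\bar C)-x_t(C)\ge(1-2\eta)g\qquad(L\tau\le t\le\min\{2T,\tau'\}).\tag{2.18}$$

*The convention changes.* Suppose that $\tau'\ge2T$. In every round of $[T,2T)$ we would have $\varepsilon_t\le(1+\eta)(1-4\eta)g<(1-2\eta)g$. By (2.18), $C$ would be rejected in all these rounds. This gives $Z_j\ge T>\tau$, contrary to $Z_j\le\zeta E(\tau)\le\tau$.

Hence $\tau'<2T$. By (2.18), $\bar C\in D_{\tau'}$, so the stage ends with $H_{\tau'}=\bar C^m$.

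*The next stage is primed.* Since $\tau'>4\tau$ and $Z_j\le\tau$,

$$n_{\tau'}(C)\ge\tau'-\tau-\tau'/10-Z_j\ge\tau'/4.$$

Lemma 2.3(a), (2.15) and (2.17) give $\gamma(y-\eta g)\le x_{\tau'}(C)\le\gamma y+\eta g$. Therefore

$$(\gamma-\eta)g\le(1-\gamma)x_{\tau'}(C)\le(\gamma+\eta)g.$$

By (2.14), $\varepsilon_{\tau'}\le\varepsilon_\sigma<g$. Together with (2.13) and (2.16), this gives

$$(1-5\eta)g\le\bar\varepsilon(\tau')<g/(1-\eta).\tag{2.19}$$

Dividing the two estimates shows that $\tau'$ is primed for $\bar C$. Moreover, by (2.6),

$$\bar\varepsilon(\tau')<\frac{\lambda_+}{1-\eta}\,\bar\varepsilon(\tau)<(1-\eta)\bar\varepsilon(\tau).\tag{2.20}$$

So (2.7) forces $E(\tau')>(1+\zeta)E(\tau)$. The induction is complete.

*Step 5: conclusions.* Every $\sigma_j$ is finite, which proves (a).

In round $\sigma_j$ we have $D=\{\bar C_j\}$, and the history contains at least $K$ copies of $C_j$. With conditional probability at least $q_0$, nobody explores, both players sample only such copies, and both choose action 3. Lévy's lemma gives (b).

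By (2.20) and condition 3, $\tau_{j+1}/\tau_j\to\infty$. Before $\tau_{j+1}$, the number of plays other than $C_j$ is at most $\tau_j+Y_{\tau_{j+1}}+Z_j=o(\tau_{j+1})$. This proves (c).

Finally, let $t$ belong to stage $j$. By (2.17) and Lemma 2.3(a),

$$(1-\eta)g\le(1-\gamma)v_t\le g/\gamma.$$

By (2.10), (2.13) and (2.19),

$$(1-\eta)(1-5\eta)g\le\varepsilon_t\le(1+\eta)g/\lambda_-.$$

Since $\eta\le\gamma/20$, these inequalities imply (d). □

## 3 Some illustrative schedules

In this section there are two players, $m\ge4K$, and the step sizes satisfy (1.1).

Call a game *positive* if all its transition probabilities are positive. Every one-state game is positive. In a positive game, the conditional probability of arriving at a given state in round $t$ and exploring a given joint action there is at least a constant times $p_t^2$. If $\sum p_t^2=\infty$, Lévy's lemma therefore gives

$$\liminf_tN_t/E(t)>0\quad\text{almost surely.}\tag{3.1}$$

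We call a tolerance *sound* if CQL almost surely identifies the virtual game in every positive two-player game with discount factor $\gamma$. Under (2.4), a sound tolerance also makes the players settle in $\Gamma$, by Lemma 2.5. We say that a tolerance *fails* if the conclusion of Theorem 2.6 holds. In that case, with positive probability, the players neither identify the virtual game nor settle.

We use a continuous version of the iterated logarithm:

$$\log^*x=x\quad(0\le x\le1),\qquad\log^*x=1+\log^*(\log x)\quad(x>1).$$

Its slope is at most $1/x$ for $x>1$. Consequently, for each fixed $c>0$,

$$\log^*(cx)-\log^*x=\log^*(\log x+\log c)-\log^*(\log x)\to0.$$

So $\beta^{\log^*N}$ is slowly varying. Below, $\varepsilon_0>0$ is arbitrary.

**Corollary 3.1.** *Let $p_t=(t+4)^{-1/2}$ and $K\ge5$.*

*(a) Every tolerance $\varepsilon_0(N+1)^{-b}$ with $b>0$ fails.*

*(b) The tolerance $\varepsilon_0\beta^{\log^*N}$ is sound if $\gamma<\beta<1$, and fails if $0<\beta<\gamma$.*

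*(c) Whatever tolerance is used, in every positive game $\|Q_t-Q^*\|=o(\beta^{\log^*t})$ almost surely, for every $\beta\in(\gamma,1)$. If the tolerance in (b) is used with $\beta<\gamma$, then with positive probability in $\Gamma$,*

$$\liminf_t\|Q_t-Q^*\|/\beta^{\log^*t}>0.$$

**Proof** Condition (2.4) holds, and $E(t)\sim\frac19\log t$. Hence condition 3 of Theorem 2.6 holds for every regularly varying tolerance. The ratio in condition 4 tends to 0 in (a). In (b) it tends to $\beta$, because $\log^*(t^\omega)-\log^*E(t)\to1$.

By (3.1), $\log^*N_t\ge\log^*t-1-o(1)$. For the tolerance in (b), the lower limit in (2.2) is therefore at least $\beta$. Theorem 2.2 gives soundness and the first part of (c). The second part follows from Theorem 2.6(d) and $N_t\le t$. □

For $b<1/2$, the tolerances in (a) satisfy every hypothesis of [5, Theorem 2.2], as do all the tolerances in (b). The coordination claim of that theorem is thus false for every $\gamma\in(0,1)$. When $\gamma>1/2$, some admissible tolerances even fail with probability 1.

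**Proposition 3.2.** *Let $p_t=(t+4)^{-1/2}$, $K\ge5$, $\alpha(n)=1/(n+1)$ and $\varepsilon(N)=\varepsilon_0(N+1)^{-b}$, with $b>1-\gamma$. In $\Gamma$, almost surely, the players neither settle nor identify the virtual game.*

**Proof** By Lemma 2.5, it suffices to exclude settling. Suppose that the players settle on $C$. By (2.5), $n_t(\bar C)\sim N_t\sim E(t)$. Lemma 2.3(a) gives

$$x_t(\bar C)\ge\prod_{n\le n_t(\bar C)}\Big(1-\frac{1-\gamma}{n+1}\Big)\ge cE(t)^{-(1-\gamma)}$$

for some $c>0$ and all large $t$.

Take $L$ from Lemma 2.3(c) with $\eta=1/2$. Since $n_{Lt}(\bar C)/n_t(\bar C)\to1$, Lemma 2.3(a) gives $x_{Lt}(\bar C)\sim x_t(\bar C)$. On the other hand, $x_{Lt}(C)\le\frac{1+\gamma}2x_t(\bar C)$ for large $t$. The gap between the two estimates in round $Lt$ is therefore at least a constant times $E(t)^{-(1-\gamma)}$, while $\varepsilon_{Lt}=O(E(t)^{-b})$.

So $C$ is rejected in round $Lt$ for all large $t$. In each such round, $\bar C$ is played without exploration with conditional probability at least $q_0$. By Lévy's lemma this happens infinitely often, so settling has probability zero. □

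With more exploration, every pair is visited polynomially often. The threshold is nevertheless only polylogarithmic.

**Corollary 3.3.** *Let $p_t=(t+4)^{-c}$ with $0<c<1/2$, let $K>2/c$, and let $\omega=1$. Put*

$$\kappa^*=\frac{\log\gamma}{\log(1-2c)}.$$

*The tolerance $\varepsilon_0(\log(N+2))^{-\kappa}$ is sound if $0<\kappa<\kappa^*$, and fails if $\kappa>\kappa^*$.*

**Proof** Condition (2.4) holds, and $E(t)$ is asymptotic to a constant times $t^{1-2c}$. Both $\varepsilon$ and $\bar\varepsilon$ are slowly varying, and $\varepsilon(t)/\bar\varepsilon(t)\to(1-2c)^\kappa$. Apply Theorem 2.2 with (3.1) when $\kappa<\kappa^*$, and Theorem 2.6 when $\kappa>\kappa^*$. □

The theorem of [5] was meant to cover all GLIE policies at once. No regularly varying function of $N_t$ can do so.

**Corollary 3.4.** *Let $K\ge5$. For every regularly varying tolerance, there is a nonincreasing sequence $\{p_t\}$ satisfying (2.4) for which the tolerance fails.*

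**Proof** Let $T_0=0$. Choose integers $T_1\ge2$ and $T_{k+1}\ge2T_k$ such that $\varepsilon(T_k^\omega)\le\varepsilon(k+1)/k$ for $k\ge1$. Put $p_t^2=1/(T_{k+1}+2)$ for $T_k\le t<T_{k+1}$.

Each block contributes between $1/4$ and 1 to $\sum p_t^2$, and $p_t^2\le1/(t+2)$. Hence (2.4) holds and $E(2t)/E(t)\to1$, which gives condition 3. On block $k$ we have $E(t)\le k+1$, so the ratio in condition 4 is at most $1/k$. □

A tolerance that uses both $t$ and $N_t$ does work for all GLIE policies.

**Proposition 3.5.** *Fix $\beta\in(\gamma,1)$. Put $s_0=1$ and $s_k=\min\{t:N_t\ge(k+1)s_{k-1}\}$, and let $\varepsilon_t=\varepsilon_0\beta^k$ for $s_k\le t<s_{k+1}$. In every team Markov game, almost surely on the event $N_t\to\infty$, the players identify the virtual game.*

**Proof** For $k\ge1$ we have $s_k\ge N_{s_k}\ge(k+1)!$. Lemma 2.1 with $L=k+1$ gives

$$u_{s_k}\le(\gamma+o(1))u_{s_{k-1}}+K_0(k!)^{-\mu}.$$

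Thus $u_{s_k}=o(\beta^k)$, and we conclude as in Theorem 2.2. □

## 4 Discussion

We end with four remarks.

First, the obstruction comes from model-free updating. The game $\Gamma$ has no noise. A model-based learner such as that of [11] knows $Q^*$ exactly once each joint action has been played, and every vanishing tolerance then identifies the virtual game. In CQL, the error and the tolerance cannot be treated separately, because the tolerance decides which estimates are updated. On the event of Theorem 2.6, the hypothesis of [5, Lemma 2.1], that the error is negligible compared with the tolerance, is false.

Second, soundness is expensive. In the setting of Corollary 3.1, consider the family $\varepsilon_0\beta^{\log^*N}$. If $\beta<\gamma$, the players may never settle. If $\beta\ge\gamma$, an action that is suboptimal by $\Delta<\varepsilon_0$ is accepted, even with exact estimates, until

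$$\log^*N_t\ge\frac{\log(\varepsilon_0/\Delta)}{\log(1/\gamma)}.$$

None of the step sizes in (1.1) removes this dilemma.

Third, the failure has limits. The estimates still converge to $Q^*$. On the event constructed in Theorem 2.6, the fraction of rounds with an optimal joint action also tends to 1. What is lost is the convergence of the virtual game and of behavior, together with any polynomial rate in $N_t$ when the tolerance is slowly varying. The unconditional failure probability supplied by that theorem may be very small. Proposition 3.2 gives probability 1 only in its stated range.

Finally, we have not decided the critical cases $\beta=\gamma$ and $\kappa=\kappa^*$. Our two conditions also leave a gap when $\omega<1$ and exploration decays like $t^{-c}$ with $c<1/2$. Theorem 2.6 does not cover irregular tolerances, such as those that stay constant for long periods and then drop abruptly. Whether these can do better is an open question.
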